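# Safe De-censoring with Deep Stacks: Sharp Costs in [0,1] Poker

Claude

*Autonomous unpublished manuscript*

## Abstract

A poker agent learns which hands an opponent folds by paying for showdowns, and deep stacks make showdowns expensive. We determine this cost under a worst-case value floor in heads-up [0,1] poker. Hands are independent, uniform and fixed at the deal, and the betting tree is arbitrary, with stack $S$ and $r$ rounds. At a slack of $\rho\ge3$ antes, a probe that guarantees a showdown and can be put all-in reaches its target with probability at most $2\sqrt{(\rho+2)/S}$. Much cheaper probes suffice against a fixed opponent whose own exploitability is at most $\sigma$. For $3\le\rho\le\sigma\le S/200$ and small $\varepsilon,\delta$, estimating a hidden range to additive error $\varepsilon$ with confidence $1-\delta$ takes

$$\Theta\!\left(\frac{\ln(1/\delta)}{\varepsilon^2}\sqrt{\frac{\sigma}{\rho}}\;\min\Big\{\sqrt r,\ln\frac S\sigma\Big\}\,\min\Big\{\ln\frac1\varepsilon,\ln\frac S\sigma\Big\}\right)$$

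hands, in the worst case over trees and targets. For any fixed positive $\rho$, $\sigma$ and $r$, the cost stays bounded as the stack grows. If hands are redrawn between rounds, it can be linear in $S$ even against an optimal opponent.

## 1 Introduction

A folded hand is never shown. To learn which hands an opponent folds, an agent must see the hands that continue and subtract. The opponent sets the price of that look by raising, and with deep stacks the price can be enormous.

Guo (2026) studies this de-censoring problem for an agent whose plans must all stay within slack $\rho$ of a blueprint's worst-case value. There, the cost of a target is inversely proportional to its *safe observation capacity*, the largest reach that the floor permits. This requires a reveal certificate: forcing every continuation to showdown must lose no reach. Guo notes that calling down may be unaffordable in deep no-limit play (App. A.5). We ask how the cost of safe de-censoring grows with the stack.

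In von Neumann's [0,1] model, the first answer is discouraging. For a fixed number of rounds, reach falls as the inverse square root of the pot, while forced reveal falls as the inverse square root of the stack. The certificate therefore fails wherever the pot and slack are small relative to the stack and an all-in remains possible. Against unrestricted opponents, no safe method avoids a factor $\sqrt{S/\rho}$.

The answer changes if the opponent has bounded exploitability. The agent can afford to call a bet of size $\ell$ with roughly its best $\ell^{-1/2}$ fraction of hands. A competent opponent can afford to make that bet with only about the same fraction. The two powers cancel in the variance of an inverse-probability estimator, so each scale of stakes contributes equally. We determine the remaining factors up to constants.

**Contributions.** All results except the last concern static [0,1] poker.

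- For $\rho\ge3$, we bound reach and reveal capacity on arbitrary betting trees (Thm. 1).
- We prove a half-moment inequality for the stakes played by an opponent of bounded exploitability (Thm. 2).
- For $3\le\rho\le\sigma\le S/200$, we find the minimax cost of de-censoring up to absolute constants (Thm. 3). One nonadaptive calling rule attains it. The stack dependence extends to every fixed positive slack and is tight under standard no-limit rules (Cor. 1).
- We show that redrawing hands between rounds can make the cost linear in the stack (Prop. 1).

## 2 Related Work

**Safe acquisition.** The floor, both capacities, recovery of fold mass by flow, and the use of public twins in lower bounds come from Guo (2026). That paper's matching rates are local and need a reveal certificate. Its fallback rate is inversely proportional to reveal capacity, so by Theorem 1 it grows at least as $\sqrt{S/\rho}$ on all-in lines. For fixed $\rho,\sigma,r$, we replace this factor by $\min\{\ln S,\ln(1/\varepsilon)\}$. Safe response methods limit the risk of exploiting a model (Johanson, Zinkevich, and Bowling 2007; Ganzfried and Sandholm 2015; Li and Huang 2026).

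**Estimation from censored play.** Davis, Waugh, and Bowling (2019) obtain unbiased constraints from a probe that never folds. Nguyen, Seo, and Wang (2026) prove consistency up to observational equivalence under sufficient exploration. Neither imposes a floor on collection. Our estimator uses the weights of Horvitz and Thompson (1952). Following an increasingly expensive process with decreasing probability also underlies randomized truncation in simulation (Rhee and Glynn 2015).

**Continuous poker.** The [0,1] model is due to von Neumann and Morgenstern (1944). Newman (1959) and Spears (2026) solve single-bet versions with variable sizes. Geometric betting with polarized ranges, and the frequencies that make bluffing and calling indifferent, are classical (Chen and Ankenman 2006; Ferguson and Ferguson 2007). We perturb these indifference relations to obtain inequalities for all approximately optimal strategies. Like Lisý and Bowling (2016), we bound exploitability by exhibiting a counter-strategy.

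## 3 Preliminaries and Problem Setup

### 3.1 Betting Trees and the Safety Floor

A *betting tree* with stack $S$ and $r$ rounds is a finite public tree with the following rules.

- Both players' contributions start at the ante $1$ and never exceed $S$.
- When contributions are equal, the mover can check and may have bets available.
- When they differ, the player who is behind moves. That player can fold, can call, and may have raises available.
- A fold ends the hand and forfeits the folder's contribution. Every other terminal $z$ is a showdown with equal contributions $B_z$, and the winner gains $B_z$.
- No path contains more than $r$ calls.

Write $b_h$ for the agent's contribution at node $h$. A bet or raise "to $\ell$" brings the bettor's contribution to $\ell$.

**Assumptions.**

**(H1) Static uniform hands.** The agent's hand $s$ and the opponent's hand $t$ are independent and uniform on $[0,1]$. The *lower* number wins.

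**(H2) Stationary censored play.** The opponent uses one plan in all hands, and deals are independent. The agent sees $s$ and the terminal, and sees $t$ only at showdown.

Let $x(s,h)$ and $y(t,h)$ be the players' own probabilities of playing to $h$, and let $U(x,y)$ be the agent's expected payoff. Put $W(x)=\inf_yU(x,y)$ and $v=\inf_y\sup_xU(x,y)$. Checking and folding loses at most $1$, so $|v|\le1$. We take any blueprint whose guarantee $v_{\rm ref}$ lies in $[-1,1]$, and define

$$\mathcal S(\rho)=\{x:W(x)\ge v_{\rm ref}-\rho\},\qquad \mathcal Y(\sigma)=\{y:\sup_xU(x,y)\le v+\sigma\}.$$

It follows that

$$\begin{aligned}W(x)\ge1-\rho&\;\Rightarrow\;x\in\mathcal S(\rho)\;\Rightarrow\;W(x)\ge-1-\rho,\\ \sup_xU(x,y)\le\sigma-1&\;\Rightarrow\;y\in\mathcal Y(\sigma)\;\Rightarrow\;\sup_xU(x,y)\le\sigma+1.\end{aligned}\tag{1}$$

### 3.2 Ranges, Call-Downs, and Capacities

The opponent's *range* at $h$ is $F_h(u)=\int_0^uy(t,h)\,dt$. Its increments are the realization masses of strength buckets. When $h$ is an opponent fold, $F_h$ describes the hands that fold there.

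For a node $q$ other than a fold terminal, let $Z_q$ be the set of showdowns at or below $q$ reached when the agent only checks or calls after $q$. Put $Y_q=\sum_{z\in Z_q}F_z$ and $\pi_z=F_z(1)$. Then $\sum_{z\in Z_q}\pi_z\le1$.

The agent's controlled reach is $\omega_x(h)=\int_0^1x(s,h)\,ds$. At an opponent node $h$, the capacity $\kappa_\rho(h)$ is the supremum of $\omega_x(h)$ over $\mathcal S(\rho)$. The reveal capacity $\kappa^{\rm rev}_\rho(h)$ is the supremum over safe plans that only check or call after $h$. These are Guo's capacities, with the chance weight of the opponent's type removed.

**Example 1.** In a one-round game, the opponent bets to any $\ell\le S$ and the agent calls with its best $g$ fraction of hands. A hand $t\le g$ wins $\ell(g-2t)$ from the callers. If $g$ is constant, the profitable hands can win $Sg^2/4$ in total. If $g=a/\sqrt\ell$, hand $t$ wins at most $\min\{a^2/(8t),a\sqrt S\}$, and wins nothing when $t>a/2$. The total is then $O(a^2\ln S)$ for $S\ge2$.

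### 3.3 Problem Statement

A *safe observer* knows the game and the parameters. It plays $N$ hands, choosing each plan adaptively from $\mathcal S(\rho)$, and returns $\widehat F$. It succeeds at $h$ if $\Pr\{\|\widehat F-F_h\|_\infty\le\varepsilon\}\ge1-\delta$ for every $y\in\mathcal Y(\sigma)$. Let $N^\star$ be the least $N$ for which every tree, blueprint and node admits a successful observer.

Only accuracy depends on $\sigma$. The floor must hold against every opponent. Throughout, $c,C>0$ are absolute constants that may change from line to line.

## 4 Theory

Sections 4.1–4.3 assume (H1)–(H2). Appendix A contains the complete proofs.

### 4.1 The Pot Prices Reach and the Stack Prices Reveal

**Theorem 1 (Deep-stack capacities).** *Let $\rho\ge3$, let $h$ be an opponent node, and put $D_h=\min\{\sqrt r,1+\ln(S/b_h)\}$.*

*(a) The reach capacity satisfies*
$$c\min\Big\{1,\sqrt{\rho/(b_hD_h)}\Big\}\le\kappa_\rho(h)\le C\sqrt{\rho D_h/b_h}.$$

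*(b) If $b_h>1$, then $\kappa^{\rm rev}_\rho(h)\ge\min\{1,2\sqrt{(\rho-2)/S}\}$. If some $z\in Z_h$ has $B_z=S$, then $\kappa^{\rm rev}_\rho(h)\le2\sqrt{(\rho+2)/S}$.*

For fixed $r$, the two capacities therefore differ on all-in lines once $S$ is a large multiple of $\max\{b_h,\rho\}$. Such targets have no reveal certificate.

### 4.2 Competent Opponents Rarely Play for High Stakes

For a base stake $b$ and a cutoff $L$ with $b\le L\le S$, put

$$\Lambda=1+\ln(L/b),\qquad G=\Lambda+\min\{\sqrt r,\ln(S/L)\}.\tag{2}$$

**Theorem 2 (Half-moment inequality).** *Let $\sigma\ge3$ and $y\in\mathcal Y(\sigma)$. For every node $q$ other than a fold terminal, and $\max\{b_q,\sigma\}\le b\le L\le S$,*

$$\sum_{z\in Z_q,\;B_z\ge b}\pi_z\sqrt{\min\{B_z,L\}}\;\le\;C\min\{\sqrt r,\Lambda\}\sqrt{\sigma G}.$$

*Proof sketch.* We construct a calling rule under which a losing hand that bets up to $B$ loses at least $\lambda\sqrt{\min\{B,L\}}$, whichever sizes it uses. If the rule calls stake $\ell$ with frequency $g$, then $\ell g^2$ grows by at most $\lambda^2$ per bet. This produces the factor $\sqrt r$. Winning hands recover $O(\ell g^2)$ per scale of stakes, and the opponent's net loss is $O(\sigma)$. ∎

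### 4.3 The Minimax Cost of De-censoring

Write

$$J=\ln(S/\sigma),\qquad D=\min\{\sqrt r,J\},\qquad K=\min\{\ln(1/\varepsilon),J\}.$$

**Theorem 3 (Sharp de-censoring cost).** *There is an absolute $\varepsilon_0>0$ such that, for all $r\ge1$, $3\le\rho\le\sigma\le S/200$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$,*

$$c\,DK\sqrt{\frac\sigma\rho}\,\frac{\ln(1/\delta)}{\varepsilon^2}\;\le\;N^\star\;\le\;C\,DK\sqrt{\frac\sigma\rho}\,\frac{\ln(1/\delta)}{\varepsilon^2}.$$

*The lower bound holds for the range that folds to a one-chip bet.*

*Proof sketch.* The agent calls stake $\ell$ with frequency $a/\sqrt\ell$ up to a cutoff. The second moment of its importance weights is then the sum in Theorem 2 divided by $a$. The same theorem bounds the mass beyond the cutoff.

For the lower bound, two opponents spread polarized bets across many scales and differ only in which weak hands bluff. A third opponent bluffs slightly less often. Safety against the third limits the total information that an agent can obtain about the first two. ∎

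The *standard no-limit tree* has an integer stack and $r$ alternating betting rounds. It offers every integer bet, and every integer raise allowed by the usual minimum-raise rule.

**Corollary 1 (Any fixed slack).** *Fix $\rho,\sigma>0$ and $r$. For large $S$, small $\varepsilon$ and $\delta\le1/8$,*

$$N^\star=\Theta\big(\varepsilon^{-2}\ln(1/\delta)\,\min\{\ln(1/\varepsilon),\ln S\}\big).$$

*The constants and thresholds depend only on $\rho,\sigma,r$. The lower bound holds in the standard no-limit tree.*

Thus arbitrarily deep stacks cost exactly one factor of $\ln(1/\varepsilon)$, although reveal capacity tends to zero. This requires some bound on the opponent's exploitability.

**Corollary 2 (Unrestricted opponents).** *Let $3\le\rho\le S/200$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$. If success is required against all opponents, the minimax cost is $\Theta(\sqrt{S/\rho}\,\varepsilon^{-2}\ln(1/\delta))$.*

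### 4.4 New Cards Can Make the Cost Linear

**Proposition 1 (Static hands cannot be omitted).** *Let $S\ge80$, $\rho>0$, $\varepsilon\le1/12$ and $\delta\le1/8$. There is a two-round game with stack $S$, in which fresh hands are dealt between rounds, where estimating a first-round range takes a safe observer $\Omega(S\rho^{-1}\varepsilon^{-2}\ln(1/\delta))$ hands. This holds even for $\sigma=0$.*

## 5 Square-Root Probing

Every range is a call-down sum $Y_q$ or a difference of two such sums (Lemma 1). Algorithm 1 estimates one sum without solving the game.

**Algorithm 1 (Square-root probe).** The inputs are a node $q$, stakes $b_q\le b\le L\le S$, and an amplitude $0<a\le\sqrt b$.

1. **Enter.** With $s\le a/\sqrt b$, follow the path to $q$. With other hands, check or fold.
2. **Call.** Never bet or raise after reaching $q$ or after the opponent leaves the path. Call all stakes up to $b$. Call a bet to $\ell\in(b,L]$ when $s\le a/\sqrt\ell$.
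3. **Defend.** At a bet to $\ell>L$, multiply the current calling threshold by $2\ell'/(\ell+\ell')$. Here $\ell'$ is the larger of $b$ and the agent's contribution.
4. **Weight.** If an entering hand reaches $z\in Z_q$ with $B_z\le L$, set $\xi=\sqrt{\max\{B_z,b\}}/a$. Otherwise set $\xi=0$.
5. **Estimate.** Average $\xi\mathbf 1\{t\le u\}$ within each batch, and return the pointwise median of the batches.

With $n=\max\{D,K\}$, Theorem 3 uses

$$b=\max\{b_q,n\sigma\},\qquad L=\min\{S,b\varepsilon^{-6}\},\qquad a=c\sqrt{\rho/n}.\tag{3}$$

Step 3 contributes no data. It prevents the opponent from profitably bluffing past the cutoff.

## 6 Discussion and Conclusion

In static [0,1] poker, forced reveal costs a square root of the stack. Against a competent opponent, with slack, exploitability and rounds fixed, the agent can avoid all but a logarithm of that cost.

The analysis excludes ties and card removal, and its constants are not optimized. Accuracy is additive, so conditional probabilities require a lower bound on parent mass. We do not determine the dependence on $\rho$ and $\sigma$ below three antes, or when $\rho>\sigma$. The factor $\sqrt r$ is proved necessary on a tree where the agent cannot re-raise. Whether standard no-limit rules require it remains open.

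## References

- Bretagnolle, J., and Huber, C. 1979. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47.
- Chen, B., and Ankenman, J. 2006. *The Mathematics of Poker*. ConJelCo.
- Davis, T., Waugh, K., and Bowling, M. 2019. Solving large extensive-form games with strategy constraints. *AAAI*. arXiv:1809.07893.
- Ferguson, C., and Ferguson, T. 2007. The endgame in poker. In *Optimal Play: Mathematical Studies of Games and Gambling*.
- Ganzfried, S., and Sandholm, T. 2015. Safe opponent exploitation. *ACM Trans. Economics and Computation* 3(2).
- Guo, J. 2026. Safe observation capacity for opponent exploitation under showdown censoring. arXiv:2608.09954.
- Horvitz, D., and Thompson, D. 1952. A generalization of sampling without replacement from a finite universe. *JASA* 47.
- Johanson, M., Zinkevich, M., and Bowling, M. 2007. Computing robust counter-strategies. *NIPS*.
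- Li, B., and Huang, L. 2026. Agents that certify their own exploits: Confidence-scheduled restricted responses for safe opponent exploitation. arXiv:2607.28520.
- Lisý, V., and Bowling, M. 2016. Equilibrium approximation quality of current no-limit poker bots. arXiv:1612.07547.
- Newman, D. J. 1959. A model for "real" poker. *Operations Research* 7(5).
- Nguyen, T.-A. D., Seo, G., and Wang, X. 2026. Scalable opponent strategy estimation in imperfect-information games. arXiv:2611.40619.
- Rhee, C.-H., and Glynn, P. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5).
- Spears, A. 2026. Limit continuous poker: A variant of continuous poker with limited bet sizes. arXiv:2606.01390.
- van der Vaart, A., and Wellner, J. 1996. *Weak Convergence and Empirical Processes*. Springer.
- von Neumann, J., and Morgenstern, O. 1944. *Theory of Games and Economic Behavior*. Princeton.

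## Appendix A: Proofs

A.1 reduces ranges to call-downs, and A.2 bounds the payoff of threshold calling rules. A.3 and A.4 prove Theorems 1 and 2. A.5 and A.6 prove the two halves of Theorem 3. A.7 treats the corollaries and Proposition 1.

### A.1 Ranges from Flow

**Lemma 1.** *Every $F_h$ has the form $Y_q$ or $Y_q-Y_{q'}$.*

*Proof.* Suppose $q$ is not a fold terminal and the opponent does not face a bet at $q$. If the agent only checks or calls from $q$, the opponent never has a chance to fold. Hence $F_q=Y_q$.

Two cases remain. If $h$ follows an agent bet, raise or fold at $q$, then $F_h=F_q=Y_q$. If $h$ is an opponent fold at $q'$, then the parent $q$ of $q'$ is an agent node, and $F_h=F_{q'}-Y_{q'}=Y_q-Y_{q'}$. ∎

### A.2 Threshold Rules

Fix a node $q$ other than a fold terminal, and $b\ge b_q$. In a *threshold rule*, hands $s\le g_0$ enter and all others check or fold. Entrants follow the path to $q$. They stop betting and raising when they reach $q$ or the opponent leaves the path. From then on they call every stake up to $b$.

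Let $\ell_1<\dots<\ell_k$ be the stakes above $b$ that the opponent then bets, so $k\le r$, and put $\ell_0=b$. The $i$th such bet is called by hands $s\le g_i$. The threshold $g_i\in(0,g_{i-1}]$ may depend on $\ell_1,\dots,\ell_i$. Define the *toll* of that bet by

$$\tau_i=(\ell_i+\ell_{i-1})g_i-2\ell_{i-1}g_{i-1}.$$

With $\phi_i=g_i\sqrt{\ell_i}$ and $\theta_i=\sqrt{\ell_{i-1}/\ell_i}$, this reads

$$(1+\theta_i^2)\phi_i=2\theta_i\phi_{i-1}+\tau_i/\sqrt{\ell_i}.\tag{4}$$

For each showdown $z$ that entrants can reach, put $g_z=g_k$ and $T_z=\min\{B_z,b\}g_0+\sum_{i\le k}\tau_i$. Define the *exposure*

$$\mathcal E=\int_0^1\max_z2B_z(g_z-t)_+\,dt.$$

**Lemma 2.** *If all tolls of a threshold rule $x$ are nonnegative, then for every $y$,*
$$U(x,y)\ge-1+\sum_{z\in Z_q}\pi_zT_z-\mathcal E.$$

*Proof.* Non-entrants lose at most $1$. Fix $t$ and a pure opponent plan. All entrants follow one path until they fold. If the path ends in an opponent fold, no entrant has yet folded, so their payoff is nonnegative.

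Otherwise the path ends at a showdown $z$. Entrants who fold to the $i$th bet lose at most $\ell_{i-1}$. Of those who remain, mass $(g_k-t)_+$ loses. The entrants' total payoff is therefore at least

$$B_zg_k-\sum_{i=1}^k\ell_{i-1}(g_{i-1}-g_i)-2B_z(g_k-t)_+=T_z-2B_z(g_z-t)_+,$$

where the equality follows by telescoping. Average over $t$ and the opponent's randomization, and drop the nonnegative $T_z$ for $z\notin Z_q$. ∎

**Lemma 3.** *Let $b\le L\le S$. Suppose that $\phi_i\le\Phi$ whenever $\ell_i\le L$, that the first bet above $L$ has toll at most $\Phi\sqrt L$, and that later tolls vanish. Then $\mathcal E\le C\Phi^2G$, with $G$ as in (2).*

*Proof.* If the first bet above $L$ is to $Le^{2d}$, then $\theta_i\le e^{-d}$, and (4) gives $\phi_i\le3\Phi e^{-d}\le3\Phi/\cosh d$. Each later bet divides $\phi$ by $\cosh(\ln(1/\theta_i))$.

At stake $Le^{2\Delta}>L$ there have been at most $r$ such divisions, and their arguments sum to $\Delta$. Since $\ln\cosh$ is convex and $\cosh^2u\ge1+u^2$,

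$$\phi^2\le9\Phi^2\cosh(\Delta/r)^{-2r}\le\frac{9\Phi^2}{1+\Delta^2/r}.$$

Group showdowns by the block $(Le^{2j},Le^{2j+2}]$, $j\in\mathbb Z$, that contains $\max\{B_z,b\}$. Because $\int_0^12\ell(g-t)_+dt\le\ell g^2$, a block on which $\phi\le\Phi_j$ contributes at most $e^2\Phi_j^2$ to $\mathcal E$.

At most $\Lambda$ blocks have $j<0$. At most $1+\ln(S/L)$ have $j\ge0$, and $\sum_{j\ge0}(1+j^2/r)^{-1}\le1+2\sqrt r$. Summing proves the claim. ∎

Algorithm 1 is a threshold rule. By (4), its tolls are $a\sqrt{\ell_i}(1-\theta_i)^2$ up to $L$, and they are zero above $L$. Lemmas 2 and 3 give

$$W(x)\ge-1-Ca^2G.\tag{5}$$

By (1), it is safe whenever $\rho\ge3$ and $Ca^2G\le\rho/3$.

### A.3 Proof of Theorem 1

**Reach.** Run Algorithm 1 with $q=h$ and $b=L=b_h$, so that $G\le2D_h$. By (5), the amplitude $a=\min\{\sqrt b,c\sqrt{\rho/D_h}\}$ is safe. The reach is at least $a/\sqrt b$.

For the upper bound, exchange the players' roles. Let $q$ be the child of $h$ in which the opponent checks or calls. Let the opponent run Algorithm 1 toward $q$ with $b=L=b_h$ and $a=\sqrt{\rho/D_h}$. We may assume $a\le\sqrt b$, since otherwise the claim is trivial.

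The agent does not face a bet at $q$. As in Lemma 1, its masses on the opponent's call-down terminals sum to $\omega_x(h)$. Each of these terminals has $T_z=a\sqrt b$. For safe $x$, Lemmas 2 and 3 give

$$1+\rho\ge-1+a\sqrt b\,\omega_x(h)-Ca^2D_h.$$

Rearranging proves (a).

**Reveal.** Let hands $s\le g$ follow the path to $h$ and otherwise always check or call. Let the other hands check or fold. Against hand $t$, the entrants lose at most $S(g-2t)_+$. Thus $W\ge-1-Sg^2/4$, and the plan is safe for $g=\min\{1,2\sqrt{(\rho-2)/S}\}$. When $b_h>1$, only entrants reach $h$, so the plan forces reveal.

Conversely, suppose a safe $x$ forces reveal with $\omega_x(h)=g$. Take $z\in Z_h$ with $B_z=S$, so that $\omega_x(z)=g$. Let opponent hands $t\le g/2$ follow the path to $z$ and check or call off that path. Let the other hands check or fold.

The showdown margin of $s$ against the first group is $f(s)=\max\{g/2-2s,-g/2\}$. Against that group, a pure agent plan earns $Sf(s)$ if it leads to $z$, and at most $Sf(s)_+$ otherwise. Since $f$ is nonincreasing, the total is at most $S\int_0^gf=-Sg^2/4$. Hence $-1-\rho\le1-Sg^2/4$. ∎

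### A.4 Proof of Theorem 2

Put $R=\min\{\sqrt r,\Lambda\}$ and $\lambda=\sqrt{\sigma/G}/R$, so that $\lambda\le\sqrt b$. Define thresholds by $g_0=\lambda/\sqrt b$ and the tolls

$$\tau_i=\lambda\Big(\sqrt{\min\{\ell_i,L\}}-\sqrt{\min\{\ell_{i-1},L\}}\Big).$$

Then $T_z=\lambda\sqrt{\min\{B_z,L\}}$ whenever $B_z\ge b$. We have $\phi_0=\lambda$, and for $\ell_i\le L$ equation (4) becomes

$$\phi_i=\frac{2\theta_i}{1+\theta_i^2}\,\phi_{i-1}+\frac{1-\theta_i^2}{1+\theta_i^2}\cdot\frac{\lambda}{1+\theta_i}.\tag{6}$$

**The thresholds decrease.** If $\phi_{i-1}\ge\lambda/2$, then (6) gives $\phi_i\ge\lambda/(1+\theta_i^2)\ge\lambda/2$. This lower bound therefore holds at all stakes up to $L$.

The inequality $g_i\le g_{i-1}$ is equivalent to $\tau_i\le(\ell_i-\ell_{i-1})g_{i-1}$. When $\ell_{i-1}\le L$, the right side is at least $2\phi_{i-1}(\sqrt{\ell_i}-\sqrt{\ell_{i-1}})\ge\tau_i$. Otherwise $\tau_i=0$. So we have defined a threshold rule.

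**The exposure is small.** The squares of the two coefficients in (6) sum to one. Cauchy–Schwarz gives $\phi_i^2\le\phi_{i-1}^2+\lambda^2$. Also,

$$\phi_i\le\phi_{i-1}+\lambda(1-\theta_i)\le\phi_{i-1}+\lambda\ln(1/\theta_i).$$

Hence $\phi_i\le\lambda\min\{\sqrt{r+1},\Lambda\}\le2\lambda R$ up to $L$. Lemma 3 with $\Phi=2\lambda R$ gives $\mathcal E\le C\sigma$.

By Lemma 2 and (1), the sum in Theorem 2 is at most $(\sigma+2+C\sigma)/\lambda$. This is at most a constant times $R\sqrt{\sigma G}$. ∎

### A.5 Upper Bound in Theorem 3

Let $n=\max\{D,K\}$ and $w=\min\{D,K\}$, so that $nw=DK$. Use the parameters (3). They are admissible because $n\sigma\le\sigma e^J=S$ and $\rho\le\sigma$. They satisfy

$$\Lambda\le7K,\qquad G\le8n,\qquad\min\{\sqrt r,\Lambda\}\le7w.$$

By (5), the probe is safe when the constant in $a$ is small enough.

A terminal in $Z_q$ can have $B_z<b$ only if $b=n\sigma$. Such terminals have total mass at most one. Combining them with Theorem 2 gives

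$$\sum_{z\in Z_q}\pi_z\sqrt{\min\{\max\{B_z,b\},L\}}\le Cw\sqrt{n\sigma}.\tag{7}$$

**Bias.** Since the hands are independent,

$$\mathbb E[\xi\mathbf 1\{t\le u\}]=\sum_{z\in Z_q,\,B_z\le L}F_z(u).$$

If $L=S$, this equals $Y_q(u)$. Otherwise (7) bounds the omitted mass by $Cw\sqrt{n\sigma/L}\le C\varepsilon^3\ln(1/\varepsilon)$. This is at most $\varepsilon/4$ for $\varepsilon\le\varepsilon_0$.

**Fluctuation.** Again by (7),

$$\mathbb E\xi^2=\frac1a\sum_{z\in Z_q,\,B_z\le L}\pi_z\sqrt{\max\{B_z,b\}}\le C\,DK\sqrt{\sigma/\rho}.$$

Consider a batch of $N$ hands and independent uniform signs $\zeta_i$. By symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1), the expected uniform deviation of the batch average from its mean is at most

$$\frac2N\,\mathbb E\sup_u\Big|\sum_{i=1}^N\zeta_i\xi_i\mathbf 1\{t_i\le u\}\Big|\le4\sqrt{\mathbb E\xi^2/N}.$$

For the inequality, condition on the data, sort by $t_i$, and apply Doob's $L^2$ inequality.

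By Markov's inequality, a batch of $O(DK\sqrt{\sigma/\rho}\,\varepsilon^{-2})$ hands is uniformly within $\varepsilon/2$ of $Y_q$ with probability at least $3/4$. Among $O(\ln(1/\delta))$ batches, a majority has this property with probability at least $1-\delta/2$. The pointwise median then has it too. Lemma 1 needs at most two such estimates. ∎

### A.6 Lower Bound in Theorem 3

In this subsection, replace $D$ by $\lfloor\min\{\sqrt r,J/5\}\rfloor$ and $K$ by $\lfloor K/5\rfloor$. Since $J>5$ and $\varepsilon$ is small, both are positive integers, and each has decreased by a factor of at most $10$. Put

$$n=\max\{D,K\},\quad w=\min\{D,K\},\quad k=D^2\le r,\quad p=Dw\le k,\quad\alpha=\tfrac16\sqrt{\sigma/n}.$$

**The tree.** For $1\le j\le n$ and $0\le i\le k$, set

$$d_j=\frac{D+(j-K)_+}{D^2}\in\Big[\frac1D,\frac2D\Big],\qquad\ell_{j,i}=n\sigma\,e^{2\min\{j,K\}+2id_j}.$$

Then $\ell_{j,k}=n\sigma e^{2(j+D)}\le\sigma e^{5n}\le S$.

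The agent either checks to a showdown or bets to $2$. The opponent then folds, calls to a showdown, or starts line $j$ by raising to $\ell_{j,1}$. From then on the agent can only fold or call. After its $i$th call, the opponent checks to the showdown $z_{j,i}$ or, if $i<k$, bets to $\ell_{j,i+1}$. The target $h$ is the opponent's fold.

**Polarized opponents.** Take masses $\mu_{j,1}\ge\dots\ge\mu_{j,k+1}=\nu_j$. Let the value hands $(\nu_j,2\nu_j]$ make all $k$ bets of line $j$. Let weak hands from $[1/2,1]$, of total mass $\mu_{j,i}-\mu_{j,i+1}$, make exactly $i$ bets. All other hands fold. Put

$$\tau_{j,i}=2\ell_{j,i}\mu_{j,i+1}-(\ell_{j,i}+\ell_{j,i-1})\mu_{j,i}.$$

We claim that every agent plan satisfies

$$U(x,y)\le1+4\sum_j\ell_{j,k}\nu_j^2-\sum_{j,i}\tau_{j,i}\,\omega_x(z_{j,i}).\tag{8}$$

Outcomes outside the lines pay at most $1$. Fix a line and omit $j$. Folding to its first bet has nonpositive payoff. A hand $s>2\nu$ that calls exactly the first $i\ge1$ bets earns at most

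$$\sum_{i'\le i}\ell_{i'}(\mu_{i'}-\mu_{i'+1})-\ell_i\mu_{i+1}=-\ell_0\mu_1-\sum_{i'\le i}\tau_{i'}.$$

A hand $s\le2\nu$ earns at most $2\ell_k\nu$ more. Averaging over hands and pure plans proves (8).

**A competent opponent.** Note that

$$1+\tanh d_j=\frac{2\ell_{j,i}}{\ell_{j,i}+\ell_{j,i-1}}=\frac{e^{d_j}}{\cosh d_j}.$$

Define

$$m_{j,i}=\frac{\alpha\,(1+\tanh d_j)^{k+1-i}}{\sqrt{\ell_{j,k}}},\qquad\pi_{j,i}=m_{j,i}-m_{j,i+1}=m_{j,i+1}\tanh d_j.$$

Since $\cosh d\le e^{d^2/2}$ and $kd_j^2\le4$,

$$m_{j,i+1}\sqrt{\ell_{j,i}}=\alpha(\cosh d_j)^{-(k-i)}\in[\alpha e^{-2},\alpha]\qquad(0\le i\le k).\tag{9}$$

The case $i=0$ gives $\sum_jm_{j,1}\le1/6$. The value masses $m_{j,k+1}$ fall by a factor $e$ from each line to the next. Hence the value intervals are disjoint and lie below $1/2$, and the choice $\mu=m$ is feasible.

For this choice every $\tau_{j,i}$ vanishes, so (8) gives $U\le1+\sigma/9\le\sigma-1$. The opponent belongs to $\mathcal Y(\sigma)$, whichever weak hands it uses. From (9) and $3/(4D)\le\tanh d_j\le2/D$, we also obtain

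$$M:=\sum_j\sum_{i=1}^p\pi_{j,i}\sqrt{\ell_{j,i}}\ge\frac{nw\alpha}{10}=\frac{w\sqrt{n\sigma}}{60}.\tag{10}$$

**The floor limits showdowns.** Now take $\mu_{j,i}=\beta\gamma_im_{j,i}$, where

$$\beta=\sqrt{\rho/\sigma}\le1,\qquad\gamma_i=\frac23+\frac{\min\{i-1,p\}}{3p}.$$

These masses are nonincreasing in $i$, because $\gamma_i\tanh d_j\ge1/(2D)\ge\gamma_{i+1}-\gamma_i$. They are feasible for the same reasons as before. For $i\le p$,

$$\tau_{j,i}=\frac{2\beta}{3p}\,\ell_{j,i}m_{j,i+1}\ge\frac{\beta}{3w}\,\ell_{j,i}\pi_{j,i},$$

and the later $\tau_{j,i}$ vanish. The second term in (8) equals $\rho/9$. Every safe $x$ earns at least $-1-\rho$ against this opponent. Therefore

$$\sum_j\sum_{i=1}^p\ell_{j,i}\pi_{j,i}\,\omega_x(z_{j,i})\le\frac{3w}\beta\Big(2+\frac{10\rho}9\Big)\le6w\sqrt{\rho\sigma}.\tag{11}$$

**The twins.** Put $\eta_{j,i}=3\varepsilon\sqrt{\ell_{j,i}}/M$ for $i\le p$, and $\eta_{j,i}=0$ otherwise. For $i\le p$ we have $\ell_{j,i}\le n\sigma e^{6K}$. Thus (10) gives $\eta_{j,i}\le180\varepsilon e^{3K}\le180\varepsilon^{2/5}\le1/2$.

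The opponents $y^\pm$ both use the masses $m$. A hand in $[1/2,3/4]$ makes exactly $i$ bets of line $j$ with probability $2\pi_{j,i}(1\pm\eta_{j,i})$. A hand in $(3/4,1]$ does so with probability $2\pi_{j,i}(1\mp\eta_{j,i})$. For each hand these probabilities sum to at most $1/2$. The two values of $F_h(3/4)$ differ by $\sum\pi_{j,i}\eta_{j,i}=3\varepsilon$.

Given the agent's hand and randomization, the two observation laws differ only when a weak hand is shown at some $z_{j,i}$. For any safe $x$, (10) and (11) bound the one-hand Kullback–Leibler divergence by

$$\sum_{j,i}\omega_x(z_{j,i})\,\pi_{j,i}\,\eta_{j,i}\ln\frac{1+\eta_{j,i}}{1-\eta_{j,i}}\le3\sum_{j,i}\omega_x(z_{j,i})\,\pi_{j,i}\,\eta_{j,i}^2\le\frac{C\varepsilon^2}{nw}\sqrt{\frac\rho\sigma}.$$

By the chain rule, the divergence after $N$ adaptively chosen hands is at most $N$ times this bound.

The inequality of Bretagnolle and Huber (1979) states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. A successful observer distinguishes $y^+$ from $y^-$ with both errors at most $\delta$. It therefore needs divergence at least $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. Since $nw=DK$, the lower bound follows. ∎

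### A.7 Corollaries and Redrawn Hands

**Proof of Corollary 1.** Put $\bar\sigma=\max\{3,\rho,\sigma\}$, and use the preceding constructions with both parameters equal to $\bar\sigma$.

For the upper bound, play the probe with probability $\rho/\bar\sigma$ and the blueprint otherwise. This is safe because $W$ is concave. Give blueprint hands weight zero and multiply the other weights by $\bar\sigma/\rho$. The mean is unchanged, and the second moment grows by the factor $\bar\sigma/\rho$.

For the lower bound, use A.6 with $D=k=1$, placed in the last round of the standard tree after all checks. The opponent checks until the agent bets to $2$ in that round, and folds to any other opening bet. Round each $\ell_{j,1}$ down to an integer and reset $\ell_{j,0}=e^{-2}\ell_{j,1}$. Since $\ell_{j,1}>160$, the value intervals remain disjoint and $\ell_{j,0}\ge n\sigma$. Thus (9), (10) and the bound on $\eta_{j,i}$ still hold.

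If the agent re-raises from $\ell$ to $\ell'$, the weak hands fold. The value hands call with probability $2\ell/(\ell+\ell')$ and otherwise fold. An agent hand that loses to all value hands then earns exactly the bound used for calling in the proof of (8). Any other hand earns at most $4\ell\nu$ more.

Consequently, (8) holds for both opponents used in A.6 with $8$ in place of $4$. This suffices, because $1+2\bar\sigma/9\le\bar\sigma-1$ and $2+11\bar\sigma/9\le2\bar\sigma$. Re-raises never expose weak hands, so the divergence bound is unchanged.

Finally, choose $y^0\in\mathcal Y(\sigma/2)$ and put $\vartheta=\sigma/(2\bar\sigma)$. Build the twins for accuracy $\varepsilon/\vartheta$. The mixtures $(1-\vartheta)y^0+\vartheta y^\pm$ lie in $\mathcal Y(\sigma)$, and their ranges differ by $3\varepsilon$. By joint convexity, mixing does not increase the divergence. Since $\mathcal S(\rho)\subseteq\mathcal S(\bar\sigma)$, the testing argument applies. ∎

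**Proof of Corollary 2.** Theorem 3 with $\sigma=S/200$ gives the lower bound. For the upper bound, aim the constant-threshold plan of A.3 at $q$, with $g=2\sqrt{(\rho-2)/S}$. Give weight $1/g$ to entrants that reach $Z_q$. The resulting estimator of $Y_q$ is unbiased, with second moment at most $1/g$. Conclude as in A.5. ∎

**Proof of Proposition 1.** The opponent first checks to a showdown or bets to $\ell\in\{S/4,S/2\}$. Facing a bet, the agent folds or calls. After a call, both receive fresh independent uniform hands, which alone decide the winner. The opponent then checks or bets to $2\ell$, and the agent answers a bet by folding or calling. A showdown reveals both the old and the new hands.

In the second round, let the opponent play von Neumann's strategy: bet the best $3/10$ and the worst $1/10$ of hands. Against a new hand $s$, whatever its reply, this improves on checking by at least

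- $\ell(2s-0.4)$ for $s\le0.3$,
- $0.2\ell$ for $0.3\le s\le0.9$,
- $2\ell(1-s)$ for $s\ge0.9$.

Checking has value zero, and these gains integrate to $\ell/10$. A first-round call therefore loses at least $S/40\ge2$. Any opponent that always bets in the first round and then uses this strategy holds the agent to $-1$, so it is optimal.

Let $y^\pm$ choose $S/4$ with probability $1/2\pm3\varepsilon$ when $t\le1/2$, and with probability $1/2\mp3\varepsilon$ when $t>1/2$. Otherwise they choose $S/2$. Their public laws agree, while their ranges after the bet to $S/4$ differ by $3\varepsilon$ at $u=1/2$.

If a safe plan calls the first bet with overall probability $P$, then $-1-\rho\le-1-P(S/40-1)$. Hence $P\le80\rho/S$, and the one-hand divergence is at most $3(6\varepsilon)^2P$. The testing argument of A.6 completes the proof. ∎
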